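# Bounded Mercer Expansions of Differentiable Kernels: An Iterated-Logarithm Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call $h(x,y)=\sum_j\lambda_je_j(x)e_j(y)$ a bounded expansion of order $k$ if the real numbers $\lambda_j$ are absolutely summable and the $e_j$ are bounded in $C^k$. Neither orthogonality nor positivity is required. Let $h$ be positive definite and of class $C^{k,k}$ on a neighbourhood of the closure of a bounded domain in $\mathbb R^d$, and let $\sigma$ be the mean-square modulus of continuity of its $k$-th derivatives. We prove, for all $k,d\ge1$, that $h$ has a bounded expansion of order $k$ as soon as $\sigma(t)^2\log\log(1/t)\to0$. Sobolev-Mercer theory needs more than $d/2$ additional derivatives for this conclusion, and the Gaussian method needs a logarithmic modulus. For $k\ge3$ and $d\ge2$ our condition is exact: for every concave modulus that violates it, some kernel with that modulus has no bounded expansion. In the same range, the Grothendieck constant of trigonometric polynomials of degree $N$ in $C^k$ has order $\log\log N$, and the same threshold governs whether Gaussian fields can be given bounded $C^k$ paths by adding uncorrelated noise.

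## 1. Introduction

Many arguments involving a Mercer series use only two of its possible features: summable coefficients and uniformly bounded functions. Together they give convergence by the Weierstrass test and an explicit truncation error. Summability is part of Mercer's theorem, but boundedness is not, even for smooth kernels [22]. This paper asks how much regularity is needed to have both, derivatives included, when the expansion may be chosen freely.

**Bounded expansions.** Let $\Theta\subset\mathbb R^d$ be non-empty, open and bounded. A *bounded expansion of order $k$* of a kernel $h$ on $\Theta$ is a representation
$$h(x,y)=\sum_j\lambda_j\,e_j(x)e_j(y),\qquad \lambda_j\in\mathbb R,\quad \sum_j|\lambda_j|<\infty,\quad \|e_j\|_{C^k(\overline\Theta)}\le1. \tag{1.1}$$
It can be differentiated term by term up to $k$ times in each variable, and all the resulting remainders are at most $\sum_{j>m}|\lambda_j|$.

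Rademacher [19] obtains (1.1) from the eigensystem of a kernel operator on a Sobolev space. If $h$ is positive definite, $h\in C^{r,r}$ with $r>k+d/2$, and $\Theta$ has the cone property, then the $H^r$-eigenfunctions are bounded in $C^k$ and the eigenvalues are summable [19, Theorems 3.4 and 3.6, Corollary 3.7]. He also proves that the $H^k$-expansion converges uniformly with its derivatives under the sole assumption $h\in C^{k,k}$. It is natural to ask what remains of the gap $d/2$ between these two statements.

**Grothendieck's theorem.** For $k=0$ nothing remains. Grothendieck's inequality [12, 18], applied to suitable blocks of the Mercer series, gives (1.1) for every continuous positive definite kernel on $\overline\Theta$. Integration then settles every order on an interval.

In general we measure regularity beyond $C^{k,k}$ by
$$\sigma_h(t)^2=\max_{|\alpha|=k}\ \sup_{|x-y|\le t}\Big(\partial^{[\alpha,\alpha]}h(x,x)-2\,\partial^{[\alpha,\alpha]}h(x,y)+\partial^{[\alpha,\alpha]}h(y,y)\Big). \tag{1.2}$$
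Thus $\sigma_h$ is the mean-square modulus of the $k$-th derivatives of a random field with covariance $h$.

**Relevant literature.** The best earlier sufficient condition known to us comes from Gaussian fields. If
$$\int_0\frac{\sigma_h(t)}{t\sqrt{\log(1/t)}}\,dt<\infty,$$
then by the Dudley-Fernique criterion [9, 10] the Gaussian field $X$ with covariance $h$ has $C^k$ paths, and (1.1) follows from $h=\mathbb E[X\otimes X]$.

Grothendieck's theorem cannot simply be transported to $k\ge1$ and $d\ge2$. By work of Henkin, Kislyakov and others, $C^k$ is then not isomorphic to a complemented subspace of a $C(K)$ space; see [14] for the history. Bourgain [4] overcame a similar obstacle for the disc algebra. His related question on the cotype of the dual of the Lipschitz functions is discussed in [2, Section 1.5].

Our proofs borrow the following ideas.

- The positive part follows the truncation proof of Grothendieck's inequality [8, Theorem 1.14]. It uses a Littlewood-Paley form of Lipschitz truncation [1, 15], and products of cutoffs in the manner of Bourgain [3].
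- The negative part uses oscillations at separated scales, as in the laminate and Riesz product proofs [6, 13] of Ornstein's non-inequality [17], together with the div-curl cancellation [16].
- The three directions that we use occur in Šverák's example [21]. That line sums in three directions can encode arbitrary systems is familiar from discrete tomography and transportation polytopes [7, 11].

**Contributions and outline.** Section 3.1 shows, for all $k,d\ge1$ and for positive definite kernels defined near $\overline\Theta$, that (1.1) holds whenever
$$\sigma_h(t)^2\,\log\log(1/t)\longrightarrow0\qquad(t\to0) \tag{1.3}$$
(Theorem 3.3). The reason for the iterated logarithm is simple. At resolution $t$, a truncated Gaussian field has to be controlled at one point over $\log(1/t)$ scales, whereas the field itself has to be controlled at $t^{-d}$ points.

Section 3.2 shows that this count of scales cannot be avoided when $k\ge3$ and $d\ge2$. It constructs uniformly complemented $m$-dimensional Euclidean subspaces of $C^k$ from exponentially many scales.

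In Section 3.3 the two estimates meet. For $k\ge3$ and $d\ge2$, condition (1.3) characterises the concave moduli that guarantee a bounded expansion (Theorem 3.7). Grothendieck's inequality therefore fails in these spaces, and on polynomials of degree $N$ it fails by exactly the order $\log\log N$ (Corollary 3.8). Section 4 gives the probabilistic form of the results. For $k\in\{1,2\}$ we prove sufficiency only.

## 2. Preliminaries

Throughout, $k\ge1$. The constants $C,c>0$ depend only on $k$ and $d$ unless stated otherwise. We write $|\cdot|$ for Euclidean norms, $\mathbb B$ for the open unit ball of $\mathbb R^d$, and $\nabla^af$ for the vector of all derivatives of order $a$. For a function $F$ with values in a Banach space,
$$|F|_a=\max_{|\alpha|=a}\sup_x\|\partial^\alpha F(x)\|.$$
For a random function $Y$, the symbol $|Y|_a$ is understood pathwise, while $|Y|_{a,p}$ refers to $Y$ as a map into $L^p(\mathbb P)$.

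**Feature maps.** The class $C^{k,k}$ consists of the kernels for which $\partial^{[\alpha,\beta]}h=\partial_x^\alpha\partial_y^\beta h$ is continuous whenever $|\alpha|,|\beta|\le k$. A positive definite kernel has the form $h(x,y)=\langle F(x),F(y)\rangle$, with $F$ taking values in a Hilbert space. On an open set, $h\in C^{k,k}$ if and only if $F\in C^k$, and then
$$\partial^{[\alpha,\beta]}h(x,y)=\langle\partial^\alpha F(x),\partial^\beta F(y)\rangle$$
[20, Section 4.3]. Hence $\sigma_h$ is the modulus of continuity $\sigma_F$ of the $k$-th derivatives of $F$. We say that $\tilde h$ *dominates* $h$ if $\tilde h-h$ is positive definite.

**Smoothing operators.** On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, let $S_j$ be the Fourier multiplier with symbol $s(2^{-j}\xi)$. Here $s$ is smooth and even, equals $1$ for $|\xi|\le1$ and vanishes for $|\xi|\ge2$. Put $\Delta_j=S_j-S_{j-1}$, and note that $S_jF$ is the mean of $F$ for $j<0$. The following standard estimates are proved by convolution and so hold for Banach-valued functions:
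$$|S_jF|_k\le C|F|_k,\qquad |F-S_jF|_k\le C\sigma_F(2^{-j})\le C2^{-j}|F|_{k+1}. \tag{2.1}$$
If the spectrum of $F$ lies in $\{R\le|\xi|\le R'\}$, then
$$|F|_{k-a}\le CR^{-a}|F|_k\quad(0\le a\le k),\qquad |F|_{k+a}\le C_aR'^{\,a}|F|_k. \tag{2.2}$$

**The space $\mathcal X$.** Put $j_0=-1$ and $j_l=2^{4^l}$ for $l\ge1$. For a Hilbert space $H$, let $\mathcal X(H)$ consist of the maps $F\in C^k(\mathbb T^d;H)$ with integral zero such that $2^l|F-S_{j_l}F|_k\to0$. Its norm is
$$\|F\|_*=\sup_{l\ge0}2^l|F-S_{j_l}F|_k .$$
We have $\|F\|_{C^k}\le C\|F\|_*$. The operators $S_j$ commute, so they are uniformly bounded on $\mathcal X(H)$, and $\|F-S_{j_l}F\|_*\to0$.

Since $\log\log 2^{j_l}\asymp4^l$, estimate (2.1) shows that a $C^k$ map with integral zero belongs to $\mathcal X(H)$ if $\sigma_F(t)^2\log\log(1/t)\to0$.

## 3. Bounded Mercer Expansions

### 3.1. Truncation of Gaussian Fields

We first truncate a polynomial. The error depends on the number of scales, and not on the degree itself.

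**Lemma 3.1.** *Let $X$ be a centred Gaussian trigonometric polynomial with spectrum in $\{0<|\xi|\le2^n\}$, where $n\ge1$, and suppose $|X|_{k,2}\le1$. For every $T\ge1$ there is a random smooth function $Y$ with*
$$|Y|_k\le CT\ \text{ surely},\qquad |X-Y|_{k,4}\le Cn\,e^{-cT^2}.$$

*Proof.* Regard all functions as periodic functions on $\mathbb R^d$. For $0\le j\le n$ put
$$M_j(x)=\sup_{|y-x|\le3\cdot2^{-j}}\Big(|\nabla^kS_jX(y)|+\sum_{a=0}^k2^{j(k-a)}|\nabla^a\Delta_jX(y)|\Big).$$
The components of $\nabla^kS_jX$ and of $2^{j(k-a)}\nabla^a\Delta_jX$ are sums of convolutions of $k$-th derivatives of $X$ with $L^1$-normalised dilates of fixed Schwartz functions. Therefore
$$M_j\le\Psi_j*|\nabla^kX|,\qquad \Psi_j(y)=C2^{jd}(1+2^j|y|)^{-d-1}.$$
Jensen's inequality gives $\mathbb E\exp(cM_j(x)^2)\le2$. Hence the closed random set $G=\{\max_jM_j\le T\}$ satisfies, for every fixed $x$,
$$\mathbb P(x\notin G)\le2(n+1)e^{-cT^2}. \tag{3.1}$$

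Let $\chi_j$ be the indicator of $\{\operatorname{dist}(\cdot,G)\le2\cdot2^{-j}\}$, convolved with a standard mollifier of radius $2^{-j}$. Then $\chi_j=1$ within distance $2^{-j}$ of $G$, it vanishes beyond distance $3\cdot2^{-j}$, and $|\chi_j|_a\le C_a2^{ja}$. Define
$$Y=\sum_{j=0}^n\chi_j\,\Delta_jX,$$
which is a Borel function of the coefficients of $X$.

Fix $x$. Let $i$ be the largest index in $\{0,\dots,n\}$ with $\operatorname{dist}(x,G)<2^{-i}$, and let $i=-1$ if there is none. Near $x$ we have
$$Y=S_iX+\chi_{i+1}\Delta_{i+1}X+\chi_{i+2}\Delta_{i+2}X,$$
where indices above $n$ are omitted. The term with index $j$ either vanishes near $x$, or $x$ lies within $3\cdot2^{-j}$ of a point at which $M_j\le T$. The Leibniz rule gives $|\nabla^kY(x)|\le CT$.

If $x\in G$, then $i=n$ and $Y=X$ near $x$. By Hölder's inequality,
$$\|\nabla^k(X-Y)(x)\|_{L^4}\le CT\,\mathbb P(x\notin G)^{1/8},$$
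and (3.1) completes the proof. ∎

The next step glues such truncations together without adding up their bounds.

**Proposition 3.2.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For every centred Gaussian field $X\in\mathcal X(L^2(\mathbb P))$ there is a random trigonometric polynomial $Y$, of bounded degree and with integral zero, such that*
$$|Y|_k\le C_\varepsilon\|X\|_*\ \text{ surely},\qquad\|X-Y\|_*\le\varepsilon\|X\|_*.$$

*Proof.* Let $\|X\|_*=1$ and choose $l_0$ with $\|X-S_{j_{l_0}}X\|_*\le\varepsilon/2$. Then $S_{j_{l_0}}X=\sum_{1\le l\le l_0}X_l$, where
$$X_l=(S_{j_l}-S_{j_{l-1}})X,\qquad |X_l|_{k,2}\le3\cdot2^{-l}.$$
Let $T$ be large. No constant below depends on $T$ or $l_0$.

*Step 1 (The blocks).* Apply Lemma 3.1 to $2^lX_l/3$, with $n=j_l+1$ and level $2^lT$. Scale back and apply $S_{j_l+1}-S_{j_{l-1}-1}$, which fixes $X_l$. For large $T$ we have $2^{4^l}e^{-c4^lT^2}\le1/T$ for all $l$. We obtain polynomials $Y_l$ with spectrum in $\{2^{j_{l-1}-1}\le|\xi|\le2^{j_l+2}\}$ and
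$$|Y_l|_k\le CT,\qquad|X_l-Y_l|_{k,4}\le C2^{-l}/T,\qquad|Y_l|_{k,4}\le C2^{-l}. \tag{3.2}$$

*Step 2 (Gluing).* Fix a smooth $\tau:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Put
$$\tau_l=\prod_{1\le i<l,\ \ i\equiv l\ (\mathrm{mod}\ 2)}\tau\big(2^iT^{-2}|\nabla^kY_i|^2\big),\qquad Y^0=\sum_{l\le l_0}\tau_lY_l .$$
Thus $\tau_1=\tau_2=1$. For $l\ge3$ and $1\le a\le k+1$, estimate (2.2) gives
$$|\tau_l|_a\le C(l\,2^l2^{j_{l-2}})^a\le C2^{aj_{l-1}/2}.$$
Also $|Y_l|_{k-a}\le CT2^{-aj_{l-1}}$ for $a\le k$. Hence
$$|\nabla^k(\tau_lY_l)-\tau_l\nabla^kY_l|\le CT2^{-l},\qquad|\tau_lY_l|_{k+1}\le CT2^{j_l}. \tag{3.3}$$

Fix $x$ and a parity, and let $l$ be the largest index of that parity with $\tau_l(x)\ne0$. Every smaller index $i$ of the same parity satisfies $|\nabla^kY_i(x)|\le2T2^{-i/2}$. Together with (3.2) and (3.3), this gives $|Y^0|_k\le CT$.

*Step 3 (The error).* Fix $x$, and consider the event that $|\nabla^kY_i(x)|\ge T2^{-i/2}$ for some $i$. By (3.2) and Markov's inequality, its probability is at most $CT^{-4}$. Outside this event all the $\tau_l$ equal $1$ near $x$. Put
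$$R_l=X_l-\tau_lY_l=(X_l-Y_l)+(1-\tau_l)Y_l.$$
Hölder's inequality, (2.2), (3.2) and (3.3) yield
$$|R_l|_{k,2}\le C2^{-l}/T,\qquad|R_l|_{k+1,2}\le C2^{j_l}/T.$$
By (2.1), for every $p\ge0$,
$$\Big|(\mathrm{Id}-S_{j_p})\sum_lR_l\Big|_{k,2}\le\frac CT\Big(\sum_{l<p}2^{j_l-j_p}+\sum_{l\ge p}2^{-l}\Big)\le\frac{C2^{-p}}T .$$

Finally put $Y=(S_{j_{l_0}+1}-S_{-1})Y^0$. This multiplier fixes $\sum_lX_l$. Therefore $|Y|_k\le CT$ and $\|X-Y\|_*\le\varepsilon/2+C/T$, and it suffices to take $T$ large. ∎

**Theorem 3.3 (Bounded Mercer theorem).** *Let $k,d\ge1$, let $O\supset\overline\Theta$ be open, and let $h\in C^{k,k}(O\times O)$ be positive definite. If (1.3) holds, then $h$ has a bounded expansion of order $k$ on $\Theta$.*

*Proof.* *Step 1 (The torus).* We claim that any $F,\tilde F\in\mathcal X(H)$ satisfy
$$\langle F(x),\tilde F(y)\rangle=\sum_jc_ju_j(x)v_j(y),\qquad\|u_j\|_{C^k},\|v_j\|_{C^k}\le1,\quad\sum_j|c_j|\le C\|F\|_*\|\tilde F\|_*. \tag{3.4}$$
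Assume that both norms are one. The ranges span a separable space, which we map isometrically onto a Gaussian subspace of some $L^2(\mathbb P)$. This turns $F,\tilde F$ into Gaussian fields $X,\tilde X$. Take $Y,\tilde Y$ from Proposition 3.2 with $\varepsilon=1/5$. Then
$$\langle F(x),\tilde F(y)\rangle=\mathbb E[Y(x)\tilde Y(y)]+\mathbb E[(X-Y)(x)\tilde X(y)]+\mathbb E[Y(x)(\tilde X-\tilde Y)(y)].$$

The first term is an average of elementary tensors from a compact subset of a finite-dimensional space. By Carathéodory's theorem it is a finite sum as in (3.4).

The other two terms are again inner products of maps in $\mathcal X(L^2(\mathbb P))$. The products of the corresponding norms add up to at most $\frac15+\frac65\cdot\frac15<\frac12$. We repeat the decomposition on these terms. After $p$ rounds the remainder is uniformly at most $C2^{-p}$, and the coefficients form a geometric series. This proves (3.4).

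If $\tilde F=F$, the kernel is symmetric. We may then replace each $u\otimes v$ by $(\frac{u+v}2)^{\otimes2}-(\frac{u-v}2)^{\otimes2}$, which gives the form (1.1).

*Step 2 (The domain).* After a translation and a dilation, $\overline\Theta\subset(0,1/2)^d$. Multiply the feature map of $h$ by a smooth cutoff that equals $1$ on $\overline\Theta$ and is supported in $O\cap(0,1/2)^d$. Periodise it and subtract its translate by $(1/2,\dots,1/2)$.

The resulting map $F$ has integral zero and agrees with the feature map on $\overline\Theta$. It satisfies $\sigma_F(t)=O(\sigma_h(t)+t)$. Hence $F\in\mathcal X(H)$, and Step 1 applies. ∎

### 3.2. Euclidean Subspaces of $C^k$

In this subsection $k\ge3$ and $d\ge2$. We first realise Euclidean space among the periodic functions that solve a third-order equation outside a set of small holes. We then show that the equation can be dropped: on average over many nested scales, every $C^k$ function nearly solves it.

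Put $\zeta_1=(1,0)$, $\zeta_2=(0,1)$, $\zeta_3=(1,1)$ and $\pi_i(x)=\zeta_i\cdot x$. A *line* is a fibre of one of the maps $\pi_i$. For a function $s$ on a subset of $(\mathbb Z/L\mathbb Z)^2$, let $\delta(s)$ be the largest absolute value of its sum along a line. The following lemma is proved in the Appendix.

**Lemma 3.4.** *For every $m\ge1$ there are an integer $L\le e^{Cm}$, a set $\Pi\subset(\mathbb Z/L\mathbb Z)^2$ and linear maps $A_0:\mathbb R^m\to\mathbb R^\Pi$ and $B_0:\mathbb R^\Pi\to\mathbb R^m$ with $B_0A_0=\mathrm{Id}$, such that:*

*(a) every line contains at most three points of $\Pi$, and every lattice point $p$ with $\pi_i(p)\in\pi_i(\Pi)$ for $i=1,2,3$ belongs to $\Pi$;*

*(b) $\|A_0a\|_\infty\le|a|$ and $\delta(A_0a)=0$ for all $a\in\mathbb R^m$;*

*(c) $|B_0s|\le4\|s\|_\infty+e^{Cm}\delta(s)$ for all $s\in\mathbb R^\Pi$.*

We pass to the torus $\mathbb T_L=(\mathbb R/L\mathbb Z)^2$. Let
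$$D=D_1D_2D_3,\qquad D_1=\partial_2,\quad D_2=\partial_1,\quad D_3=\partial_1-\partial_2,$$
so that $D_i$ differentiates along the fibres of $\pi_i$. Let $Q_p=p+(-\frac15,\frac15)^2$, and let $U$ be the complement of $\bigcup_{p\in\Pi}Q_p$. Fix a smooth probability density $\phi$ supported in the disc of radius $1/100$ about the origin.

**Lemma 3.5.** *There are linear maps $A:\mathbb R^m\to C^\infty(\mathbb T_L)$ and $B:C^\infty(\mathbb T_L)\to\mathbb R^m$ with $B(\phi*Aa)=a$ and the following properties. The function $DAa$ is supported within distance $1/100$ of $\Pi$. We have $|Aa|_j\le C_j|a|$ for $j\ge2$, and $|Aa|_j\le CL^2|a|$ for $j\le1$. Finally,*
$$|Bu|\le C|u|_k+e^{Cm}\sup_U|\nabla^{k-3}Du|. \tag{3.5}$$

*Proof.* Put $v=\sum_p(A_0a)_p\,\phi(\cdot-p)$. Since the line sums vanish, the Fourier coefficients of $v$ vanish on $\bigcup_i\mathbb R\zeta_i$, which is the zero set of the symbol of $D$. Let $Aa$ be the solution of $DAa=v$ whose coefficients vanish there too.

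The function $\partial^\beta D_2D_3Aa$ has mean zero on each fibre of $\pi_1$, and its derivative along the fibre is $\partial^\beta v$. A fibre meets at most three of the bumps, so this function is bounded by $C_\beta|a|$. The same holds for $D_1D_3$ and $D_1D_2$. These three operators span all second-order derivatives, which gives the bounds for $j\ge2$. The bounds for $j\le1$ follow because the means vanish.

For smooth $u$ define
$$s_p(u)=\int_{Q_p}Du,\qquad Bu=B_0s(u).$$
Then $s(\phi*Aa)=A_0a$, so $B(\phi*Aa)=a$.

Let $\varepsilon$ be the supremum in (3.5). Every derivative of $Du$ has mean zero on the circle $\{x_2=1/2\}\subset U$, and any two points of $U$ are joined in $U$ by a path of length at most $CL$. Downward induction on $j$ gives
$$|\nabla^jDu|\le CL^k\varepsilon\quad\text{on }U,\qquad 0\le j\le k-3.$$
Taylor's formula, starting from the boundary of $Q_p$, now yields $|s_p(u)|\le C|u|_k+CL^k\varepsilon$.

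For an integer $z$, the band $\{|\pi_i-z|\le2/5\}$ contains the squares $Q_p$ with $\pi_i(p)=z$ and misses all the others. The integral of $Du$ over this band is zero. Hence $\delta(s(u))\le CL^{k+1}\varepsilon$, and Lemma 3.4(c) gives (3.5). ∎

Property (a) supplies a weight that detects the complement of the holes. Choose smooth $L$-periodic functions $w_i$ with values in $[0,1]$ that vanish within distance $1/20$ of $\pi_i(\Pi)$ and equal $1$ at distance at least $1/10$. Let $w$ be the multiple of $\sum_iw_i\circ\pi_i$ with mean one. Then:

- the spectrum of $w$ lies in $\bigcup_i\mathbb R\zeta_i$;
- $w=0$ within distance $1/40$ of $\Pi$;
- $w\ge1/3$ within distance $1/100$ of $U$.

For the last assertion, suppose that all three numbers $w_i(\pi_i y)$ are less than $1$. Then $y$ is within $1/10$, in each coordinate, of a lattice point $p$ with $\pi_i(p)\in\pi_i(\Pi)$ for all $i$. By (a), this point belongs to $\Pi$, so $y$ is farther than $1/100$ from $U$.

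**Proposition 3.6.** *Let $k\ge3$ and $d\ge2$. There is a constant $C_0$ with the following property. For every $m\ge1$ there are a linear map $J:\mathbb R^m\to C_c^\infty(\mathbb B)$ and functions $\psi_1,\dots,\psi_m\in C_c^\infty(\mathbb B)$ such that $Pf=(\int f\psi_i)_{i\le m}$ satisfies $PJ=\mathrm{Id}$ and*
$$|Ja|_k\le C_0|a|,\qquad|Ja|_{k+1}\le\exp\exp(C_0m)\,|a|,$$
$$|Pf|\le C_0\sup_{x,y\in\mathbb B}|\nabla^kf(x)-\nabla^kf(y)|\qquad\big(f\in C^k(\overline{\mathbb B})\big).$$

*Proof.* *Step 1 (Scales).* Fix the following smooth functions.

- A probability density $\mu_1$ and a cutoff $\chi_1$, both supported in $\frac12\mathbb B$, with $\chi_1=1$ on $\operatorname{supp}\mu_1$.
- A cutoff $\eta_0$ on $\mathbb T_L$ that vanishes within distance $1/80$ of $\Pi$ and equals $1$ on $\operatorname{supp}w$.
- Functions $\rho,\eta,\Phi$ of period one, where $\rho\ge0$ has mean one, $\eta$ is a cutoff equal to $1$ on $\operatorname{supp}\rho$, and $\Phi^{(k)}=1$ on $\operatorname{supp}\eta$. This is possible if the supports are short arcs.

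Cutoffs take values in $[0,1]$. We choose $w$ and $\eta_0$ with derivatives of each order bounded independently of $m$.

Let $n=\lceil e^{C_1m}\rceil$, where $C_1$ is fixed in Step 4, and let $N$ be large. Write $x'=(x_1,x_2)$. For $1\le g\le n$ and $i=1,2,3$, introduce the variables
$$\theta_g=R_gx',\qquad t_{g,i}=N^iR_g\,\pi_i(x'),\qquad R_g=N^{4g-3}.$$
In the order $x,\theta_1,t_{1,1},t_{1,2},t_{1,3},\theta_2,\dots$, each is $N$ times faster than the previous one. Define
$$\mu_{g+1}=\mu_g\,w(\theta_g)\prod_i\rho(t_{g,i}),\qquad\chi_{g+1}=\chi_g\,\eta_0(\theta_g)\prod_i\eta(t_{g,i}).$$
Then $\mu_g\ge0$, and $\chi_g=1$ on $\operatorname{supp}\mu_g$.

From now on, $\Gamma$ denotes quantities that are independent of $N$ and at most $\exp\exp(Cm)$, where this $C$ may depend on $C_1$. We write $\approx$ for equality up to an error $\Gamma/N$, and we assume $|a|\le1$ and $|f|_k\le1$. A product of $O(n)$ factors, each of $C^{k+1}$-norm at most $e^{Cm}$, has $C^{k+1}$-norm at most $\Gamma$. This covers all the products below, regarded as functions of independent variables. We use two rules.

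**(A)** *Let $\Psi(x,\theta_1,t_{1,1},\dots)$ be supported in $x\in\mathbb B$, periodic in the other variables and $\Gamma$-Lipschitz. Then its integral in $x$ is, up to $\approx$, what one obtains by averaging over the periodic variables independently.*

Indeed, let $R$ be the speed of the fastest variable, and split $\mathbb R^d$ into cubes of side $L/R$. On each cube that variable is equidistributed, while each of the others varies by at most $CL/N$. Freeze the others, average, and repeat with the next variable.

**(B)** *Let $q$ be a binary form of degree $k$, with coefficients bounded by $C$, that vanishes at $\xi\in L^{-1}\mathbb Z^2\setminus\{0\}$. If $\psi\in C_c^\infty(\mathbb B)$ and $|\nabla\psi|\le\Gamma R/N$, then*
$$\int q(\partial)f\;\psi\,e^{-2\pi iR\xi\cdot x'}dx\approx0,$$
*uniformly in $\xi$.*

Indeed, put $\nu=\xi/|\xi|$ and write $q(\partial)f=\partial_{\nu^\perp}f_1$, where $|f_1|_1\le C$. For $\Psi=\psi e^{-2\pi iR\xi\cdot x'}$ we have
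$$\int(\partial_{\nu^\perp}f_1\,\partial_\nu\Psi-\partial_\nu f_1\,\partial_{\nu^\perp}\Psi)=0.$$
Hence the integral in (B) is at most $C\|\nabla\psi\|_{L^1}/(R|\xi|)\le\Gamma/N$.

*Step 2 (The embedding).* The binary forms that vanish at $\zeta_1,\zeta_2,\zeta_3$ are the multiples of the symbol of $D$. On $\operatorname{supp}\eta_0$, all derivatives of $DAa$ vanish. By linear duality, on this set
$$\partial^\alpha Aa=\sum_ib_i\,\zeta_i^\alpha\qquad(|\alpha|=k),$$
where the $b_i$ are fixed linear combinations of the $k$-th derivatives of $Aa$. The same combinations define $b_i$ on all of $\mathbb T_L$. Put
$$Ja=\sum_{g=1}^n\chi_g\Big(R_g^{-k}Aa(\theta_g)-\sum_i(N^iR_g)^{-k}\,b_i(\theta_g)\,\Phi(t_{g,i})\Big).$$

In each product, a derivative that does not fall on the fastest factor gains a factor $1/N$. So the $k$-th derivatives involving $x_3,\dots,x_d$ are $\approx0$. For $\alpha\in\mathbb N_0^2$ with $|\alpha|=k$,
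$$\partial^\alpha Ja\approx\sum_g\chi_gW_g^\alpha,\qquad W_g^\alpha=(\partial^\alpha Aa)(\theta_g)-\sum_ib_i(\theta_g)\Phi^{(k)}(t_{g,i})\zeta_i^\alpha. \tag{3.6}$$
By construction, $W_g^\alpha=0$ on $\operatorname{supp}\chi_{g+1}$. At each point, therefore, at most one term of the sum is non-zero. It follows that
$$|Ja|_k\le C+\Gamma/N,\qquad|Ja|_{k+1}\le\Gamma N^{4n}. \tag{3.7}$$

*Step 3 (Folding a function onto $\mathbb T_L$).* Let $K$ be the periodisation of $L^2\phi$. It has mean one, and we write $K(\theta)=\sum_\xi\hat K(\xi)e^{2\pi i\xi\cdot\theta}$. Given $f$, define real smooth functions on $\mathbb T_L$ by
$$u_g(\theta)=\sum_{\xi\ne0}\frac{\hat K(\xi)\,e^{2\pi i\xi\cdot\theta}}{(2\pi i|\xi|)^k}\int\partial^k_{\xi/|\xi|}f\;\mu_g\,e^{-2\pi i\xi\cdot\theta_g}\,dx,\qquad u=\frac1n\sum_{g=1}^nu_g .$$
For $\nu=\xi/|\xi|$ and $|\alpha|=k$, the symbol of $\partial^\alpha-\nu^\alpha\partial_\nu^k$ vanishes at $\xi$. Since $\sum|\hat K(\xi)|\le\Gamma$, rule (B) gives
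$$\partial^\alpha u_g(\theta)\approx\int\partial^\alpha f\;\mu_g\,\big(K(\theta-\theta_g)-1\big)\,dx. \tag{3.8}$$
By (A), $\int\mu_g(K(\theta-\theta_g)+1)\approx2$. Hence $|u|_k\le2+\Gamma/N$.

*Step 4 (The folded function nearly solves the equation).* Let $q(\partial)=\partial^\beta D$ with $|\beta|=k-3$. The functions $w-1$ and $\rho\circ\pi_i-1$ have mean zero, their frequencies are zeros of $q$, and their Fourier coefficients have absolute sum at most $\Gamma$. So by (B), an integral $\int q(\partial)f\,\psi$ is unchanged up to $\approx$ when $\psi$ is multiplied by $w(\theta_g)$ or by $\rho(t_{g,i})$, provided that $\psi$ involves only slower variables.

Fix $\theta\in U$. Since $w\ge1/3$ on the support of $K(\theta-\cdot)$, we can write
$$K(\theta-\cdot)-w=wM,$$
where $M$ is smooth, $|M|_j\le C_jL^2$, and $wM$ has mean zero. In (3.8) we first replace the term $1$ by $w(\theta_g)$. We then insert the remaining factors of $\mu_{n+1}$ one at a time. This gives
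$$q(\partial)u(\theta)\approx\int q(\partial)f\,\Big(\frac1n\sum_gM(\theta_g)\Big)\,\mu_{n+1}\,dx .$$
By (A), $\int\mu_{n+1}\approx1$ and $\int M(\theta_g)M(\theta_{g'})\mu_{n+1}\approx0$ for $g\ne g'$. For $N\ge\Gamma$, the Cauchy-Schwarz inequality yields
$$\sup_U|\nabla^{k-3}Du|\le CL^2n^{-1/2}+(\Gamma/N)^{1/2}.$$

Choose $C_1$ so that the first term, multiplied by the factor $e^{Cm}$ in (3.5), is at most $1$. Then take $N=\lceil\exp\exp(C_2m)\rceil$ with $C_2$ large. By (3.5), the map $P_0f=Bu$ satisfies
$$|P_0f|\le C|f|_k.$$
Moreover $\Gamma N^{4n}\le\exp\exp(C_0m)$ for a suitable $C_0$, so (3.7) gives the bounds on $J$.

*Step 5 (Recovering $a$).* Take $f=Ja$ and substitute (3.6) into (3.8). Consider the term with index $g'$.

- If $g'<g$, it vanishes on $\operatorname{supp}\mu_g$.
- If $g'>g$, it contributes $\approx0$ by (A), since $W_{g'}^\alpha$ has mean zero in its own variables.
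- If $g'=g$, then $\chi_g\mu_g=\mu_g$ and $\Phi^{(k)}$ has mean zero. By (A), the contribution is $\approx\partial^\alpha(\phi*Aa)(\theta)$.

Thus $|u-\phi*Aa|_k\approx0$, and (3.5) gives $P_0Ja\approx a$. For large $C_2$, the map $P_1=(P_0J)^{-1}P_0$ therefore satisfies $P_1J=\mathrm{Id}$ and $|P_1f|\le C|f|_k$.

Finally, fix a smooth probability density $\varrho$ supported in $\mathbb B\setminus\frac12\overline{\mathbb B}$. Let $p_f$ be the form of degree $k$ with $\nabla^kp_f=\int\varrho\,\nabla^kf$, and put $Pf=P_1(f-p_f)$. Since $p_{Ja}=0$, we still have $PJ=\mathrm{Id}$, and $P$ obeys the stated bound. Integration by parts represents its coordinates by functions in $C_c^\infty(\mathbb B)$. ∎

### 3.3. The Threshold

By a *concave modulus* we mean a continuous, concave, non-decreasing function $\sigma$ on $[0,\infty)$ with $\sigma(0)=0$.

**Theorem 3.7.** *Let $k\ge3$ and $d\ge2$, let $\Theta\subset\mathbb R^d$ be non-empty, open and bounded, and let $\sigma$ be a concave modulus. The following statements are equivalent:*

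*(i) $\sigma(t)^2\log\log(1/t)\to0$ as $t\to0$.*

*(ii) Every positive definite $h\in C^{k,k}(\mathbb R^d\times\mathbb R^d)$ with $\sigma_h\le\sigma$ has a bounded expansion of order $k$ on $\Theta$.*

*(iii) Every such $h$ is dominated on $\Theta$ by a kernel that has a bounded expansion of order $k$.*

*Proof.* Theorem 3.3 shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (i) fails.

Choose disjoint balls $\mathbb B_i\subset\Theta$ with centres $x_i$ and radii $r_i\le1$. Necessarily $r_i\to0$. Choose $t_i\le r_i^2$ such that $\sigma(t_i)^2\log\log(1/t_i)$ is bounded away from zero. Let $m_i$ be the largest integer with $\exp\exp(C_0m_i)\le t_i^{-1/2}$. Taking the $t_i$ small enough, we have $m_i\ge1$ and $m_i\ge c\log\log(1/t_i)$. Therefore
$$\inf_i\ \sigma(t_i)^2m_i>0. \tag{3.9}$$

Transfer the maps of Proposition 3.6, with $m=m_i$, to $\mathbb B_i$ by $f\mapsto r_i^kf((\cdot-x_i)/r_i)$. Denote the results by $J_i$, $P_i$ and $\psi_{i,b}$. Define $F_i:\mathbb R^d\to\mathbb R^{m_i}$ by $\langle F_i(x),a\rangle=J_ia(x)$. Then $|F_i|_k\le C_0$ and $|F_i|_{k+1}\le1/t_i$. Put
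$$F=\bigoplus_i\sigma(t_i)F_i,\qquad h(x,y)=\langle F(x),F(y)\rangle .$$
The supports are disjoint and $\sigma(t_i)\to0$, so $F\in C^k$. Any two points meet at most two of the supports. By monotonicity and concavity of $\sigma$,
$$\sigma_h(t)\le C\sup_i\sigma(t_i)\min(1,t/t_i)\le C\sigma(t).$$
Thus a positive multiple of $h$ belongs to the class in (ii).

For a continuous kernel $\tilde h$ define
$$\Lambda_i(\tilde h)=\sum_{b\le m_i}\iint\tilde h(x,y)\,\psi_{i,b}(x)\psi_{i,b}(y)\,dx\,dy .$$
This functional is non-negative on positive definite kernels, and $\Lambda_i(e\otimes e)=|P_ie|^2$. Since $P_iJ_i=\mathrm{Id}$, every continuous kernel $\tilde h$ that dominates $h$ satisfies
$$\Lambda_i(\tilde h)\ge\Lambda_i(h)=\sigma(t_i)^2m_i. \tag{3.10}$$

On the other hand, the $P_i$ are uniformly bounded on $C^k(\overline\Theta)$, and $P_ie\to0$ for every $e\in C^k(\overline\Theta)$, by uniform continuity of $\nabla^ke$. If $\tilde h$ had an expansion (1.1), dominated convergence would give
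$$\Lambda_i(\tilde h)=\sum_j\lambda_j|P_ie_j|^2\longrightarrow0.$$
This contradicts (3.9) and (3.10). Hence (iii) fails. ∎

**Remark 1 (Sobolev-Mercer eigenfunctions).** Let $h$ be the kernel just constructed. Suppose that its reproducing kernel Hilbert space is contained in that of a positive definite kernel $\tilde h\in C^{k,k}(\overline\Theta\times\overline\Theta)$. By Aronszajn's inclusion theorem [5], a multiple of $\tilde h$ dominates $h$. The $H^k$-eigenvalues of $\tilde h$ are summable [19, Corollary 3.7], so its $H^k$-eigenfunctions must be unbounded in $C^k$. Passing to a larger reproducing kernel Hilbert space therefore does not restore boundedness.

There is also a finite-dimensional form of the result. For a symmetric kernel on $\mathbb T^d$, let $\|h\|_\pi$ be the infimum of $\sum_j|\lambda_j|$ over its expansions (1.1). Define the *Grothendieck constant* $K_{k,d}(N)$ as the supremum of $\|h\|_\pi$ over the positive definite trigonometric polynomials $h$ that have frequencies $|\xi|\le N$ in each variable and satisfy $\partial^{[\alpha,\alpha]}h(x,x)\le1$ for all $x$ and all $|\alpha|\le k$.

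**Corollary 3.8.** *For all $k,d\ge1$ and $N\ge3$, we have $K_{k,d}(N)\le C\log\log N$. If $k\ge3$ and $d\ge2$, then also $K_{k,d}(N)\ge c\log\log N$.*

*Proof.* The mean of the feature map contributes at most three elementary tensors of bounded norm. The remaining part $F$ satisfies $F=S_{j_l}F$ as soon as $2^{j_l}\ge N$. Hence $\|F\|_*^2\le C\log\log N$, and (3.4) gives the upper bound.

For the lower bound we may assume that $N$ is large. Let $m$ be maximal with $\exp\exp(C_0m)\le\sqrt N$, and place $J$ and $P$ in a fixed ball of the torus. Choose $j$ with $2^{j+1}\le N<2^{j+2}$. By (2.1),
$$|PS_jJa-a|\le CN^{-1/2}|a|\le|a|/2.$$
For an orthonormal basis $(a_b)$ of $\mathbb R^m$, put $h=\sum_bS_jJa_b\otimes S_jJa_b$. A fixed multiple of $h$ is admissible. With $\Lambda$ defined from $P$ as in the preceding proof,
$$m/4\le\sum_b|PS_jJa_b|^2=\Lambda(h)\le C\|h\|_\pi .\qquad∎$$

## 4. Applications to Stochastic Processes

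Condition (1.3) is much too weak to give a Gaussian field $C^k$ sample paths. It does allow the field to be repaired by a perturbation that is uncorrelated with it.

**Theorem 4.1.** *(a) Let $k,d\ge1$, and let $X$ be a centred Gaussian field whose covariance kernel satisfies the assumptions of Theorem 3.3. On the same probability space there is a centred random element $Y$ of $C^k(\overline\Theta)$, with $\|Y\|_{C^k}$ bounded by a constant, such that*
$$\mathbb E\big[X_s\,(Y_t-X_t)\big]=0\qquad\text{for all }s,t\in\Theta. \tag{4.1}$$

*(b) Let $k\ge3$ and $d\ge2$, and let $\sigma$ be a concave modulus that violates condition (i) of Theorem 3.7. Then there is a centred Gaussian field $X$, with covariance $h\in C^{k,k}$ and $\sigma_h\le\sigma$, for which no random element $Y$ of $C^k(\overline\Theta)$ with $\mathbb E\|Y\|_{C^k}^2<\infty$ satisfies (4.1).*

*Proof.* (a) Let $Q$ be the orthogonal projection of $L^2(\mathbb P)$ onto the closed span of the variables $X_t$. The map $t\mapsto X_t$ is a feature map. As in the proof of Theorem 3.3, we may replace it by a Gaussian field $X^{(0)}\in\mathcal X(L^2(\mathbb P))$ that takes values in this span and agrees with $X$ on $\overline\Theta$.

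Given $X^{(p)}$, take $Y^{(p)}$ from Proposition 3.2 with $\varepsilon=1/2$, and put
$$X^{(p+1)}=Q\big(X^{(p)}-Y^{(p)}\big)=X^{(p)}-QY^{(p)}.$$
This field is again centred and Gaussian, and $\|X^{(p)}\|_*\le2^{-p}\|X^{(0)}\|_*$. Hence
$$Y=\sum_p\big(Y^{(p)}-\mathbb EY^{(p)}\big)$$
converges in $C^k$, uniformly on the probability space. Since $Q$ annihilates constants, telescoping gives $QY_t=X_t$ for $t\in\Theta$. This implies (4.1).

(b) Take as covariance a suitable multiple of the kernel constructed in the proof of Theorem 3.7. If (4.1) holds, then the continuous kernel $\mathbb E[Y_sY_t]$ dominates this covariance. By (3.9) and (3.10), $\inf_i\mathbb E|P_iY|^2>0$. But $|P_iY|\le C\|Y\|_{C^k}$ and $P_iY\to0$ pathwise, which contradicts dominated convergence. ∎

## Appendix. Proof of Lemma 3.4

*Step 1 (A sparse system).* Let $V=\{v\in\mathbb Z^m:|v|\le2\sqrt m\}$. Then
$$\#V\le e^{4m}\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^m\le e^{Cm}.$$
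Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis. We introduce unknowns $x_v$ for $v\in V$ and impose $x_0=0$. For each $v\notin\{0,\mathbf e_1,\dots,\mathbf e_m\}$, choose $i$ with $v_i\ne0$ and impose
$$x_v-x_{v-\epsilon\mathbf e_i}-\epsilon\,x_{\mathbf e_i}=0,\qquad\epsilon=\operatorname{sign}v_i .$$
Every $a\in\mathbb R^m$ gives the solution $x_v=\langle a,v\rangle/(2\sqrt m)$, with $\|x\|_\infty\le|a|$.

Conversely, suppose that $x$ satisfies all the equations up to an error $\delta$, and put $a_i=2\sqrt m\,x_{\mathbf e_i}$. Induction on $\sum_i|v_i|\le2m$ gives
$$\Big|x_v-\frac{\langle a,v\rangle}{2\sqrt m}\Big|\le(2m+1)\delta.$$
If $a\ne0$, rounding $\sqrt m\,a/|a|$ to the nearest lattice point produces $v\in V$ with $\langle a,v\rangle\ge\sqrt m|a|/2$. Therefore
$$|a|\le4\|x\|_\infty+4(2m+1)\delta. \tag{A.1}$$

*Step 2 (Four equations for each unknown).* Replace each occurrence of an unknown by a separate copy, and link consecutive copies by the equations $x^{(l)}-x^{(l+1)}=0$. Each unknown now occurs at most twice with each sign, and at most once in any equation.

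Duplicate the whole system, with a twin $x'$ for each unknown $x$. Then add copies of the equations $x+x'=0$ and $-x-x'=0$ until each unknown occurs exactly twice with each sign. Repeated equations are counted as distinct.

The new system has at most $C\#V$ equations, each with at most three terms. A solution of the old system extends to it by taking equal copies and $x'=-x$. Conversely, a solution up to $\delta$ restricts, on the first copies, to a solution of the old system up to $C\#V\delta$.

*Step 3 (Positions for the equations).* Each equation shares an unknown with at most nine others. So the equations can be coloured with ten colours in such a way that the four equations of any unknown have different colours.

Let $r$ be minimal such that $2^r$ exceeds the number of equations. Split $10r$ coordinates into ten blocks of length $r$, one for each colour. Give each equation $c$ a word $y_c\in\{1,3\}^{10r}$ that equals $1$ outside the block of its colour. Inside that block, use a pattern that contains a $3$ and is used by no other equation.

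Consider an unknown that occurs with sign $+$ in $c_1,c_2$ and with sign $-$ in $c_3,c_4$. In each coordinate, at most one of the four words has a $3$. Since $1+1=1+1$ and $3=1+1+1$, there are $\epsilon_1,\dots,\epsilon_4\in\Omega=\{\pm1\}^{10r}$ with
$$\epsilon_1y_{c_1}+\epsilon_2y_{c_2}=\epsilon_3y_{c_3}+\epsilon_4y_{c_4},$$
where products are taken coordinatewise. For $\omega\in\Omega$ put
$$z(c,\omega)=\sum_{t=1}^{10r}7^t\omega_ty_{c,t}.$$
These integers are pairwise distinct, and their absolute values are at most $Z=7^{10r+1}\le e^{Cm}$. For each unknown and each $\omega$, the four numbers $z_i=z(c_i,\omega\epsilon_i)$ satisfy $z_1+z_2=z_3+z_4$.

*Step 4 (Rectangles).* Number the pairs (unknown, $\omega$) by $j=1,\dots,j^*$, where $j^*\le e^{Cm}$. Put $t_j=10Zj$ and $L=100Zj^*$. To the pair $j$ attach the rectangle
$$\{t_j,\ t_j+z_3-z_1\}\times\{z_1-t_j,\ z_4-t_j\}.$$
The values of $\pi_3$ at its corners are $z_1,\dots,z_4$, with $z_1$ and $z_2$ at opposite corners. Let $\Pi$ be the union of the rectangles, taken modulo $L$.

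Different rectangles share no row or column. A column of one rectangle meets a row of another at a point with $7Z\le|\pi_3|<L/2$, and such a value does not lie in $\pi_3(\Pi)$. The line $\pi_3=z(c,\omega)$ contains exactly one corner for each unknown in the equation $c$. This proves (a).

To define $A_0a$, take the solution associated with $a$. On each rectangle of an unknown $x$, put the value of $x$ at the corners $z_1,z_2$ and its negative at $z_3,z_4$. Row and column sums vanish, and the sums along the fibres of $\pi_3$ are the left sides of the equations. This proves (b).

Finally, let $s\in\mathbb R^\Pi$. Assign to each unknown the average over $\omega$ of the values of $s$ at the corners $z_1$ of its rectangles. Define $B_0s=2\sqrt m\,(x_{\mathbf e_i})_{i\le m}$, using the first copies. Then $B_0A_0=\mathrm{Id}$.

In each rectangle, the values of $s$ follow the sign pattern above up to $2\delta(s)$. Averaging the sums along the lines $\pi_3=z(c,\omega)$ over $\omega$ shows that every equation holds up to $7\delta(s)$. Step 2 and (A.1) give (c). ∎
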